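# From Stationarity to Local Optimality: The Complexity of Escaping Saddle Points in Distributionally Robust Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Complexity guarantees for nonconvex multi-objective optimization (MOO), including its distributionally robust form, certify Pareto stationarity. They allow an algorithm to stop at a saddle point from which every objective can still be improved. With one objective, saddle points can be escaped at a polylogarithmic extra cost. We determine how the cost grows with the number $m$ of objectives, when either no objective may be worsened or a trade-off is prescribed. Our algorithm, Krylov-MGDA, finds an $\epsilon$-locally Pareto-optimal point with $\widetilde{\mathcal O}(\epsilon^{-(m+6)/4})$ gradient and Hessian-vector queries. The bound is polylogarithmic in the dimension and needs no constraint qualification. Conversely, every randomized algorithm needs $\widetilde\Omega(\epsilon^{-(m-3)/4})$ queries, even without noise. The optimal exponent is therefore $m/4+\mathcal O(1)$. This growth is computational rather than statistical: $\widetilde{\mathcal O}(m\epsilon^{-3})$ samples suffice to reach local optimality of smooth robust objectives without worsening any of them.

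## 1 Introduction

Multi-objective optimization asks for one model that performs well on several criteria:

$$\min_{\theta\in\mathbb R^n}\ \Phi(\theta):=[\phi^1(\theta),\dots,\phi^m(\theta)].$$

In the distributionally robust MOO (DR-MOO) framework of Yang et al. (2026), $\phi^i$ is the risk of task $i$ under its own worst-case distribution. They define robust Pareto optimality, and prove that a clipped multi-gradient descent algorithm (MGDA) reaches the weaker goal of $\epsilon$-Pareto stationarity with $\mathcal O(\epsilon^{-4})$ samples. For stochastic MOO, variance reduction gives $\mathcal O(\epsilon^{-3})$ (Fernando et al., 2024; Zhuo et al., 2026).

Stationarity is a weak certificate. It holds at every local maximum of any one objective, and at saddle points from which all objectives can be decreased together. For $m=1$ this weakness is cheap to remove, since approximate local minima cost at most polylogarithmic factors more than gradient descent (Jin et al., 2017; Agarwal et al., 2017; Carmon et al., 2018). This raises a first question.

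- *Can a multi-gradient method reach local Pareto optimality, without sacrificing any objective, at a cost that is nearly independent of the dimension?*

The single-objective recipe is to follow a direction of negative curvature, and it does not carry over. In polar coordinates $(R,\alpha)$ on the plane, take the three quadratics $R^2(\cos(2\alpha-2\pi i/3)-1/4)$, $i=1,2,3$. Every convex combination of their Hessians has a negative eigenvalue. Yet their maximum is at least $R^2/4$, so the origin is Pareto optimal. An escape direction must solve a system of $m$ quadratic inequalities, which leads to a second question.

- *How must the cost of escaping saddle points grow with the number of objectives?*

We answer both questions.

**Our Contributions**

1. We develop Krylov-MGDA, which finds an $\epsilon$-locally Pareto-optimal point with $\widetilde{\mathcal O}(\epsilon^{-(m+6)/4})$ queries and decreases every objective at every step. For $m=2$ this is $\widetilde{\mathcal O}(\epsilon^{-2})$, the rate at which MGDA reaches stationarity. The method can also follow a prescribed trade-off (Theorem 4.1).
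2. We show that a sampled version needs only $\widetilde{\mathcal O}(m\epsilon^{-3})$ samples for DR-MOO, with logarithmic dependence on the failure probability (Theorem 4.3).
3. We prove an unconditional lower bound of $\widetilde\Omega(\epsilon^{-(m-3)/4})$ queries for all randomized algorithms (Theorem 5.1). Hence the coefficient $1/4$ of $m$ is optimal, and no algorithm has complexity $\mathrm{poly}(m,1/\epsilon,\log n)$.

In query bounds, $\widetilde{\mathcal O}$ and $\widetilde\Omega$ treat $m$ as fixed and hide logarithmic factors. The theorems display the dependence on $m$.

## 2 Related Works

**Gradient-balancing methods.** MGDA (Fliege and Svaiter, 2000; Désidéri, 2012) decreases all objectives and reaches $\epsilon$-Pareto stationarity in $\mathcal O(\epsilon^{-2})$ steps (Fliege et al., 2019). Sampaio (2025) obtains lower bounds for stationarity by lifting single-objective instances, so their exponents do not grow with $m$. Second-order conditions for Pareto optimality go back to Smale (1973) and Wan (1975). We know of no earlier nearly dimension-free bound, or lower bound with exponent growing in $m$, for the problems studied here.

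**Saddle points under constraints.** Nouiehed et al. (2018) show that checking second-order stationarity under linear inequalities is NP-hard, and give a method exponential in the number of constraints. Kontogiannis et al. (2026) prove PLS-hardness results for constrained second-order points. Cartis et al. (2020) bound the number of full derivative evaluations for nonsmooth composite problems, assuming global solution of the subproblems. These results do not determine the number of gradient or Hessian-vector queries.

**Systems of quadratics.** A fixed number of quadratic constraints can be handled in polynomial time, with a degree in $n$ that grows with that number (Barvinok, 1993; Bienstock, 2016). For one quadratic on a ball, Lanczos-type methods are nearly dimension-free (Hazan and Koren, 2016; Carmon and Duchi, 2018). Lemma B.1 extends this property to any fixed number of quadratics. Its search space is a multiparameter Krylov space, known from model reduction (Daniel et al., 2004). Its fixed-point step follows the topological view of quadratic systems developed by Agrachev and Lerario (2012).

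**Matrix-vector lower bounds.** Conditioning a rotation-invariant matrix on past queries is a standard technique (Simchowitz et al., 2018; Braverman et al., 2020). We combine it with three ideas from other areas. Repeated words force large width in noncommutative computation (Nisan, 1991). Forward and inverse queries to a random unitary can be recorded separately (Ma and Huang, 2025). A pointwise lower bound on a likelihood ratio controls adaptive tests (Patarin, 2008).

## 3 Distributionally Robust MOO

Let $\ell^i(\theta;\xi)$ be the loss of task $i$, let $\mathbb P^i$ be its nominal distribution, and let $D_f$ be an $f$-divergence with weight $\lambda>0$. Following Yang et al. (2026), the robust objectives and their dual form are

$$\phi^i(\theta)=\sup_{\mathbb Q}\Big\{\mathbb E_{\mathbb Q}\,\ell^i(\theta;\xi)-\lambda D_f(\mathbb Q\,|\,\mathbb P^i)\Big\}=\min_{\eta\in\mathbb R}\Big\{\lambda\,\mathbb E_{\mathbb P^i}f^*\Big(\frac{\ell^i(\theta;\xi)-\eta}{\lambda}\Big)+\eta\Big\}.$$

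If the losses do not depend on $\xi$, then $\phi^i=\ell^i$. Ordinary MOO is therefore a special case.

### 3.1 Local Pareto Optimality

**Assumption 3.1.** Each $\phi^i$ is bounded below and $G$-Lipschitz, with an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.

A *query* is a pair $(\theta,v)$. It returns $\phi^i(\theta)$, $\nabla\phi^i(\theta)$ and $\nabla^2\phi^i(\theta)v$ for all $i$, which takes $\mathcal O(m)$ backpropagation passes.

**Definition 3.2 (Local Pareto optimality).** A point $\theta$ is *$(\epsilon,r)$-locally Pareto optimal* if

$$\max_{i\in[m]}\{\phi^i(\theta+s)-\phi^i(\theta)\}\ \ge\ -\epsilon\|s\|\qquad\text{whenever }\|s\|\le r.$$

It is *$\epsilon$-locally Pareto optimal* if this holds with $r=r_\epsilon:=\frac1{10}\sqrt{\epsilon/\rho}$.

Letting $s\to0$ and applying the minimax theorem shows that such a point is $\epsilon$-Pareto stationary. For $r\le\epsilon/L$ the two notions agree up to a constant factor in $\epsilon$. For $m=1$ and $r=r_\epsilon$, Taylor's theorem shows that the definition is equivalent, up to constants, to the usual conditions $\|\nabla\phi\|\le\epsilon$ and $\nabla^2\phi\succeq-\sqrt{\rho\epsilon}\,I$.

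Like stationarity, Definition 3.2 can be met by optimizing $\phi^1$ and ignoring the other tasks. A multi-objective guarantee must therefore also say which trade-offs are acceptable. We study two standard choices, given a starting point $\theta_0$.

- **Problem A (no harm).** Find an $(\epsilon,r)$-locally Pareto-optimal $\hat\theta$ with $\phi^i(\hat\theta)\le\phi^i(\theta_0)$ for all $i$. Here we set $\Delta=\min_i\{\phi^i(\theta_0)-\inf\phi^i\}$.
- **Problem B (prescribed trade-off).** Given a reference point $b\in\mathbb R^m$, let $\Psi=\max_i(\phi^i-b^i)$. Find $\hat\theta$ with $\Psi(\hat\theta+s)\ge\Psi(\hat\theta)-\epsilon\|s\|-\epsilon^2/L$ whenever $\|s\|\le r$. Here we set $\Delta=\Psi(\theta_0)-\inf\Psi$.

With $b=0$, Problem B asks for an approximate local minimizer of the worst-group risk.

## 4 Krylov-MGDA

At the current point $\theta$, let $g_i=\nabla\phi^i(\theta)$ and $H_i=\nabla^2\phi^i(\theta)$. We use the models

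$$q_i(s)=o_i+\langle g_i,s\rangle+\tfrac12s^\top H_is.$$

The offsets are $o_i=0$ for Problem A, and $o_i=\max\{\phi^i(\theta)-b^i-\Psi(\theta),\,-4Gr\}$ for Problem B. For a matrix $Z$, define

$$\mathcal K_D(Z)=\operatorname{span}\Big\{\Big(\sum_iw_iH_i\Big)^jz:\ w\in\mathbb R^m,\ 0\le j\le D,\ z\text{ a column of }Z\Big\}.$$

> **Algorithm 1: Krylov-MGDA**
>
> 1. Initialize $\theta=\theta_0$ and $\mathcal T=\{r2^{-j}:\ j\ge0,\ r2^{-j}>\epsilon/(4L)\}$.
> 2. Draw a standard Gaussian matrix $\Xi\in\mathbb R^{n\times(2m+2)}$ and set $Z=[g_1,\dots,g_m,\Xi]$.
> 3. For $t\in\mathcal T$ in increasing order:
>    - Find $s$ minimizing $\max_iq_i(s)$ over $\{s\in\mathcal K_{D_t}(Z):\|s\|\le2t\}$, to accuracy $\epsilon t/42$.
>    - If $\max_iq_i(s)\le-\epsilon t/7$, set $\theta\leftarrow\theta+s$ and go to line 2.
> 4. Return $\theta$.

The method has two key features.

- **One subspace for all preference vectors.** For a column $z$ and $\alpha\in\mathbb N^m$, set $z_0=z$ and $z_\alpha=\sum_{i:\alpha_i>0}H_iz_{\alpha-e_i}$. Then $(\sum_iw_iH_i)^jz=\sum_{|\alpha|=j}w^\alpha z_\alpha$. Hence $(3m+2)\binom{D+m}{m}$ queries produce $\mathcal K_D(Z)$ and the restriction of every model to it.
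- **Increasing radii.** A step at radius $t$ gains $\Omega(\epsilon t)$ and needs degree about $\sqrt{Lt/\epsilon}$. Small radii reproduce cheap first-order steps. A large subspace is built only when those steps fail.

### 4.1 Convergence Analysis

**Theorem 4.1 (Convergence of Algorithm 1).** Let Assumption 3.1 hold, and let $m\ge2$, $0<\epsilon\le G$, $\epsilon/L\le r\le r_\epsilon$ and $\delta\in(0,1)$. Put

$$K=\frac{Lr}{\epsilon},\qquad I=1+\frac{40L\Delta}{\epsilon^2},\qquad \iota=\log\frac{mnKIG}{\epsilon\delta}.$$

There are absolute constants $C,C'$ such that Algorithm 1, with $D_t=\lceil C\iota\sqrt{Lt/\epsilon}\,\rceil$, solves Problem A (respectively B) with probability at least $1-\delta$. It makes at most

$$\Big(1+\frac{10\Delta}{\epsilon r}\Big)(C'\iota)^m\,K^{m/2}$$

queries. For $r=r_\epsilon$ this is $\widetilde{\mathcal O}(\epsilon^{-(m+6)/4})$.

The subproblem in line 3 needs no further queries. In epigraph form it has $\mathcal O(m)$ quadratic constraints, one of which can be taken strictly convex. For fixed $m$, such a problem is solvable to tolerance $\beta$ in time polynomial in its size and $\log(1/\beta)$ (Bienstock, 2016). Its dimension is polylogarithmic in $n$, so the total arithmetic is nearly linear in $n$.

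The proof is in Appendix B and rests on two observations.

- **Continuity replaces duality.** As the example in Section 1 shows, it is not enough that each weighted model has a descent direction. It is enough if these directions can be chosen *continuously* in the weights. Brouwer's theorem then shows that one of them decreases all models at once.
- **A small sketch preserves a continuous choice.** We project an unknown common descent direction onto the negative eigenspace of each weighted model. This gives a continuous family with $\mathcal O(m)$ parameters, and $\mathcal O(m)$ Gaussian vectors correlate with all its members. A Chebyshev filter turns these correlations into a continuous choice inside the Krylov space.

### 4.2 Sample Complexity

We now give the algorithm only samples from $\mathbb P^1,\dots,\mathbb P^m$, which it may reuse.

**Assumption 4.2.** The losses $\ell^i(\cdot;\xi)$, their gradients and their Hessians are Lipschitz, uniformly in $i$ and $\xi$. Moreover, $|\ell^i(\theta;\xi)-\ell^i(\theta;\xi')|\le\kappa$ for all $i,\theta,\xi,\xi'$. The conjugate satisfies $(f^*)'(0)=1$, and it is $C^3$ with $(f^*)''>0$ on a neighborhood of $[-\kappa/\lambda,\kappa/\lambda]$.

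This covers the KL and smoothed CVaR divergences, and the $\chi^2$-divergence when $\kappa<2\lambda$.

**Theorem 4.3 (Sample complexity).** Let Assumption 4.2 hold and let the objectives be bounded below. There are $c',\epsilon_0>0$, depending only on $f$, $\lambda$ and the constants in the assumption, with the following property. For $\epsilon\le\epsilon_0$ and $r=c'\sqrt\epsilon$, a sampled version of Algorithm 1 solves Problem A with probability at least $1-\delta$ using

$$\mathcal O\Big(m\,(\Delta\epsilon^{-3}+\epsilon^{-2})\log\frac{mn(1+\Delta)}{\epsilon\delta}\Big)\ \text{ samples.}$$

Local optimality of the population objectives is thus available at the $\epsilon^{-3}$ rate previously known for stationarity. The proof is in Appendix C.

## 5 Lower Bound

The number of samples is nearly linear in $m$. The next theorem shows that the number of queries must be exponential in $m$.

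**Theorem 5.1 (Query lower bound).** There is an absolute constant $c>0$ with the following property. Let $m\ge3$, $n\ge2$ and $0<\epsilon\le r\le1$, and suppose that

$$k:=\Big\lfloor\frac{c\sqrt{r/\epsilon}}{m^2\log n}\Big\rfloor\ge2.$$

Consider a randomized algorithm, in dimension $n$ or any larger dimension, that makes at most $Q$ queries. Suppose it solves Problem A, or Problem B with $b=0$, with probability at least $2/3$ on every instance with $G=L=\rho=1$ and $\Delta\le1$. Then

$$Q+1\ \ge\ \frac{c\,\min\{k^{m-3},\ n/k^2\}}{m^7\log^2n}.$$

For Problem A, this remains true if each objective may increase by $\epsilon^2$.

Take $r=r_\epsilon$. For fixed $m$, in every dimension at least $\epsilon^{-m/4}$, the bound is $\widetilde\Omega(\epsilon^{-(m-3)/4})$. Together with Theorem 4.1, this places the optimal exponent between $(m-3)/4$ and $(m+6)/4$.

With $m=\lceil\log_2n\rceil+3$ objectives and $\epsilon=1/\mathrm{polylog}(n)$, the bound is $n/\mathrm{polylog}(n)$. Up to logarithms, this is the cost of forming the Hessians in full.

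The proof is in Appendix D and has two parts.

- **A hidden word.** A word of $d=m-2$ letters from an alphabet of size $k$ selects one orthogonal matrix in each layer of two long chains. The word is repeated many times along the chains. We show that about $k^d$ matrix-vector products are needed to decide whether some word makes the two chains end at the same vector.
- **One letter per objective.** The objectives implement a search over a point of the sphere $S^{d}$. Each of $d$ coordinates of this point selects a letter. A wrong letter is penalized by its squared distance, so $k$ letters can be told apart with a curvature margin of about $k^{-2}$. Setting this margin equal to $\epsilon/r$ gives $k\approx\sqrt{r/\epsilon}$, the Chebyshev degree in Theorem 4.1.

## 6 Conclusion

For any fixed number of objectives, saddle points can be escaped at a nearly dimension-free cost without harming any objective. For two objectives, this costs only logarithmic factors more than MGDA. In general the query complexity is $\epsilon^{-m/4\pm\mathcal O(1)}$, while $\widetilde{\mathcal O}(m\epsilon^{-3})$ samples suffice. Problems with many objectives therefore differ sharply from single-objective ones: stationarity stays cheap, but local optimality does not.

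# Appendix

## A Limitations and Future Work

Our upper and lower exponents differ by $9/4$, independently of $m$. We do not determine the additive constant, and the lower bound is informative mainly for larger $m$. Theorem 4.3 assumes more than the stationarity results do, notably Lipschitz Hessians and a bounded spread of the losses. We report no experiments.

The lower bound for Problem A tolerates harm $\epsilon^2$, and much larger harm makes the problem easier. A soft maximum at temperature $\tau$ limits the harm to $\tau\log m$ and can be handled by single-objective methods. Its Hessian is only $\mathcal O(\tau^{-2})$-Lipschitz, however, so the certified radius shrinks by a factor of order $\tau$. The full trade-off between harm, radius and cost remains open.

## B Convergence of Algorithm 1

Throughout the appendix, $C$ denotes a constant that may change from line to line. It is absolute except in Appendix C.

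### B.1 Common Negative Directions in a Krylov Space

Let $\mathcal W$ be the probability simplex in $\mathbb R^p$, and write $Q_w=\sum_iw_iQ_i$.

**Lemma B.1.** Let $p\ge2$, and let $Q_1,\dots,Q_p$ be symmetric $N\times N$ matrices of norm at most $\Lambda$, where $\Lambda\ge1$. Suppose that each $Q_w$, $w\in\mathcal W$, has at most one eigenvalue above $1$. Suppose also that a unit vector $x_*$ satisfies $x_*^\top Q_ix_*\le-\gamma$ for all $i$, where $0<\gamma\le1$. Let $\Xi\in\mathbb R^{N\times2p}$ be standard Gaussian, and let

$$D\ge C\gamma^{-1/2}\log\frac{pN\Lambda}{\gamma\delta}.$$

With probability at least $1-\delta$, there exist $w\in\mathcal W$ and $x$ in the column span of $[\Xi,Q_w\Xi,\dots,Q_w^D\Xi]$ such that $x^\top Q_ix<0$ for all $i$.

*Proof.* **Step 1: a continuous family.** Let $v(w)=(-Q_w-\frac\gamma2 I)_+\,x_*$, where $(\cdot)_+$ is the positive part of a symmetric matrix. This vector lies in the span $E_w$ of the eigenvectors of $Q_w$ with eigenvalue below $-\gamma/2$. Since

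$$\langle x_*,v(w)\rangle\ge-x_*^\top Q_wx_*-\gamma/2\ge\gamma/2,$$

we have $\gamma/2\le\|v(w)\|\le\Lambda$. The positive part is the projection onto the positive semidefinite cone, so it is nonexpansive in Frobenius norm. Hence $\|v(w)-v(w')\|\le\sqrt N\Lambda\|w-w'\|_1$.

**Step 2: the sketch sees the whole family.** Put $S=2\sqrt{pN/\delta}$ and $\beta=\delta\gamma^2/(96S\sqrt N\Lambda)$. By Markov's inequality, $\|\Xi\|\le S$ with probability at least $1-\delta/2$.

Take an $\ell_1$-net of $\mathcal W$ with mesh $\beta/(S\sqrt N\Lambda)$ and at most $(3S\sqrt N\Lambda/\beta)^p$ points. At a fixed $w$, the $2p$ coordinates of $\Xi^\top v(w)$ are independent centered Gaussians with standard deviation at least $\gamma/2$. Thus

$$\Pr\big(\|\Xi^\top v(w)\|\le2\beta\big)\le(4\beta/\gamma)^{2p}.$$

The union bound over the net is at most $(48S\sqrt N\Lambda\beta/\gamma^2)^p\le\delta/2$. So, with probability at least $1-\delta$, we have $\|\Xi\|\le S$ and $\|\Xi^\top v(w)\|\ge\beta$ for all $w\in\mathcal W$.

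On this event let $y(w)=\Xi\Xi^\top v(w)$. Then $\|y(w)\|\le S^2\Lambda$ and $\langle v(w),y(w)\rangle\ge\beta^2$. The projection of $y(w)$ onto $E_w$ therefore has norm at least $\beta^2/\Lambda$.

**Step 3: filtering.** Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and let $\Lambda_w=\max\{1,\lambda_{\max}(Q_w)\}$. Define

$$P_w(u)=(1-u/\Lambda_w)\,\mathsf T_{D-1}(1-2u),\qquad x(w)=P_w(Q_w)\,y(w).$$

The vector $x(w)$ is continuous in $w$ and lies in the required span. The polynomial $P_w$ vanishes at the eigenvalue above $1$, if there is one. It has modulus at most $1$ on $[0,1]$, and it is at least $\frac12(1+\sqrt\gamma)^{D-1}$ on $(-\infty,-\gamma/2]$. Hence, by the choice of $D$,

$$x(w)^\top Q_wx(w)\le S^4\Lambda^2-\frac{\gamma}{8}(1+\sqrt\gamma)^{2D-2}\frac{\beta^4}{\Lambda^2}<0\qquad\text{for all }w\in\mathcal W.$$

**Step 4: a fixed point.** Let $h_i(w)=x(w)^\top Q_ix(w)$. By Brouwer's theorem, the map $w\mapsto\Pi_{\mathcal W}(w+h(w))$ has a fixed point $w$. At this point $\langle h(w),w'-w\rangle\le0$ for all $w'\in\mathcal W$. Taking $w'=e_i$ gives $h_i(w)\le x(w)^\top Q_wx(w)<0$ for every $i$. ∎

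### B.2 Descent Lemma

The next lemma allows inexact models, so that it also applies in Appendix C.

**Lemma B.2.** Let $\epsilon\le G$ and $r\ge\epsilon/L$, and take $D_t$ as in Theorem 4.1. Suppose that $\|g_i\|\le2G$, $\|H_i\|\le L$, and

$$\big|\phi^i(\theta+s)-\phi^i(\theta)-\langle g_i,s\rangle-\tfrac12s^\top H_is\big|\le\epsilon\|s\|/100\qquad\text{for }\|s\|\le2r.\tag{1}$$

Then one pass through lines 2–3 has the following properties.

(a) A step accepted at radius $t$ decreases every $\phi^i$ (Problem A), or $\Psi$ (Problem B), by at least $\epsilon t/10$.

(b) If $\theta$ violates the local optimality condition of the problem, a step is accepted with probability at least $1-\delta/I$.

*Proof.* (a) By (1), an accepted step satisfies

$$o_i+\phi^i(\theta+s)-\phi^i(\theta)\le-\epsilon t/7+\epsilon t/50\le-\epsilon t/10.$$

For Problem B, also use $o_i\ge\phi^i(\theta)-b^i-\Psi(\theta)$.

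(b) Let $s$ witness the violation, and let $t_0=\min\mathcal T\le\epsilon/(2L)$. Let $t$ be the smallest radius in $\mathcal T$ with $t\ge\|s\|$. We first find $s_*$ such that

$$\|s_*\|\le t,\qquad q_i(s_*)\le-\epsilon t/3\quad\text{for all }i.\tag{2}$$

In Problem A, (1) gives $q_i(s)\le-0.99\epsilon\|s\|$. If $t>t_0$, then $\|s\|>t/2$ and $s_*=s$ works. If $t=t_0$, then $\langle g_i,s/\|s\|\rangle\le-0.99\epsilon+Lt/2$. So $s_*=ts/\|s\|$ satisfies $q_i(s_*)\le-0.99\epsilon t+Lt^2\le-\epsilon t/3$.

In Problem B, we have $o_i+\phi^i(\theta+s)-\phi^i(\theta)\le-\epsilon\|s\|-\epsilon^2/L$ for every $i$. For an unclipped offset this follows from the violation. For a clipped offset the left side is at most $-3Gr\le-3\epsilon r$. Hence $q_i(s)\le-0.99\epsilon\|s\|-\epsilon^2/L$, and $s_*=s$ satisfies (2).

Now define $m+1$ quadratic forms on $\mathbb R\times\mathbb R^n$:

$$Q_i(x_0,x)=\frac{(o_i+\epsilon t/6)x_0^2+t\,x_0\langle g_i,x\rangle+\frac12t^2x^\top H_ix}{Lt^2}\quad(i\le m),\qquad Q_{m+1}(x_0,x)=\|x\|^2-4x_0^2.$$

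Their norms are at most $100KG/\epsilon$, because $t>\epsilon/(4L)$. The $x$-block of any convex combination has norm at most $1$. By interlacing, at most one eigenvalue of the combination exceeds $1$. By (2), every form is at most $-\gamma$ at the unit vector along $(1,s_*/t)$, where $\gamma=\epsilon/(12Lt)\le1/3$.

Add an independent Gaussian row to $\Xi$, and apply Lemma B.1 with failure probability $\delta/I$. We obtain $(x_0,x)$ at which all the forms are negative.

For any vector $(x_0',x')$, the $x$-part of $Q_w(x_0',x')$ is a linear combination of $g_1,\dots,g_m$, $x'$ and $\sum_{i\le m}w_iH_ix'$. By induction on the degree, $x\in\mathcal K_{D_t}(Z)$. Since $Q_{m+1}(x_0,x)<0$, we have $x_0\ne0$, and $s'=tx/x_0$ has norm below $2t$. Since $Q_i(x_0,x)<0$, we have $q_i(s')<-\epsilon t/6$. As $\frac16-\frac1{42}=\frac17$, a step is accepted at radius $t$ or earlier. ∎

### B.3 Proof of Theorem 4.1

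For $\|s\|\le2r_\epsilon$, the Taylor remainder is at most $\rho\|s\|^3/6\le\epsilon\|s\|/100$. So (1) holds. By Lemma B.2(a), the accepted radii sum to at most $10\Delta/\epsilon$, and there are at most $I$ passes. By Lemma B.2(b) and a union bound, the output is correct with probability at least $1-\delta$.

Radius $t$ costs at most $(3m+2)(D_t+1)^m\le(C\iota)^m(Lt/\epsilon)^{m/2}$ queries. These bounds grow geometrically along $\mathcal T$. Since $m\ge2$, a pass that ends at radius $t$ therefore costs at most

$$(C'\iota)^m(Lt/\epsilon)^{m/2}\le(C'\iota)^mK^{m/2}\cdot\frac tr.$$

Summing over the accepted steps and the final pass gives the stated bound. ∎

## C Proof of Theorem 4.3

In this section, constants depend on the quantities in Assumption 4.2. We write $\iota$ for the logarithm in the theorem, and take $r$ sufficiently small. We use two standard inequalities, each holding with probability at least $1-\delta'$.

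- A Euclidean martingale with increments bounded by $d_j$ has norm at most $(2\log(2/\delta')\sum_jd_j^2)^{1/2}$ (Pinelis, 1994).
- The mean of $B$ i.i.d. symmetric $n\times n$ matrices of norm at most $1$ is within $C\sqrt{\log(2n/\delta')/B}$ of its expectation (Tropp, 2012).

**Regularity.** Fix a task and drop its index. Let $z=(\theta,\eta)$, and put

$$F(z;\xi)=\lambda f^*\big((\ell(\theta;\xi)-\eta)/\lambda\big)+\eta,\qquad\mathcal L=\mathbb EF.$$

Since $(f^*)'(0)=1$, the minimizer $\eta(\theta)$ of $\mathcal L(\theta,\cdot)$ lies between the infimum and the supremum of $\ell(\theta;\cdot)$. So, for some constant $\nu>0$, all arguments of $f^*$ on the tube $|\eta-\eta(\theta)|\le\nu$ lie in a compact interval where $f^*$ is $C^3$ and $(f^*)''>0$. On this tube, $\nabla F$ and $\nabla^2F$ are bounded and Lipschitz, and $F_{\eta\eta}\ge1/C$.

By the implicit function theorem, $\eta(\cdot)$ is Lipschitz, and at $(\theta,\eta(\theta))$ we have

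$$\nabla\phi=\mathcal L_\theta,\qquad\nabla^2\phi=\mathcal L_{\theta\theta}-\mathcal L_{\theta\eta}\mathcal L_{\eta\theta}/\mathcal L_{\eta\eta}.\tag{3}$$

Thus Assumption 3.1 holds. We take $L$ large enough to also bound the Schur complement in (3) for every minibatch Hessian on the tube.

**Estimators.** The algorithm keeps an *anchor* $\theta_a$, initially $\theta_0$. When the iterate is farther than $r$ from the anchor, it becomes the next anchor. Thus $\|\theta_{a+1}-\theta_a\|\le3r$. For each task, we keep the following quantities at $z_a=(\theta_a,\eta_a)$, each computed from fresh samples.

- $\hat H_a$ is the mean of $\nabla^2F(z_a;\xi)$ over $C\iota r^{-2}$ samples. It is accessed through products.
- $\hat g_a$ is the SPIDER estimator (Fang et al., 2018). When $a$ is a multiple of $\lceil1/r\rceil$, it is the mean of $\nabla F(z_a;\xi)$ over $C\iota r^{-4}$ samples. Otherwise it is $\hat g_{a-1}$ plus the mean of $\nabla F(z_a;\xi)-\nabla F(z_{a-1};\xi)$ over $C\iota r^{-3}$ samples.
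- $\eta_0$ minimizes the mean of $F(\theta_0,\cdot\,;\xi)$ over $C\iota r^{-4}$ samples. After that we take one Newton step per anchor:
$$\eta_{a+1}=\eta_a-\big(\hat g_{a,\eta}+\hat H_{a,\eta\theta}(\theta_{a+1}-\theta_a)\big)/\hat H_{a,\eta\eta}.$$

We claim that, for a suitable constant $C_1$ and with probability at least $1-\delta/2$, the first $2+20\Delta/(\epsilon r)$ anchors of all tasks satisfy

$$\|\hat g_a-\nabla\mathcal L(z_a)\|\le r^2,\qquad\|\hat H_a-\nabla^2\mathcal L(z_a)\|\le r,\qquad|\eta_a-\eta(\theta_a)|\le C_1r^2.\tag{4}$$

For $a=0$, the last bound follows from concentration of the empirical $\eta$-derivative at the two points $\eta(\theta_0)\pm r^2$.

Suppose (4) holds at $a$, and $C_1r\le1$. Then $|\hat g_{a,\eta}|\le Cr$, so $\|z_{a+1}-z_a\|\le C_2r$ with $C_2$ independent of $C_1$. The segment between the two points lies in the tube. The Newton step sets the estimated linearization of $\mathcal L_\eta$ to zero, so

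$$|\mathcal L_\eta(z_{a+1})|\le(1+C_2+CC_2^2)\,r^2.$$

Strong convexity in $\eta$ gives the last bound in (4) at $a+1$, for a suitable $C_1$.

The Hessian bound follows from the matrix inequality. For the gradient bound, stop the process at the first failure of (4). Since the last reset, the error is a martingale whose squared increment bounds sum to at most

$$\frac{C}{\text{reset batch size}}+\Big\lceil\frac1r\Big\rceil\frac{Cr^2}{\text{difference batch size}}.$$

With large enough batch constants, this is an arbitrarily small multiple of $r^4/\iota$. The martingale inequality and a union bound prove the claim.

**Running the algorithm.** Let $H$ be the Schur complement of $\hat H_a$, as in (3). By (3) and (4),

$$\|\hat g_{a,\theta}+H(y-\theta_a)-\nabla\phi(y)\|\le C_3r^2\qquad\text{for }\|y-\theta_a\|\le3r.$$

Choose $c'$ so that $C_3r^2\le\epsilon/100$. At the iterate $\theta$, run lines 2–3 with the gradient $\hat g_{a,\theta}+H(\theta-\theta_a)$ and the Hessian $H$ of each task, and with $\delta/2$ in place of $\delta$. Integrating the last display gives (1), so Lemma B.2 applies.

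Every true objective therefore decreases at every step, and the path has length at most $20\Delta/\epsilon$. Hence there are at most $1+20\Delta/(\epsilon r)$ anchors; the algorithm aborts if this number is exceeded. The output solves Problem A with probability at least $1-\delta$. The number of samples per task is $\mathcal O\big(\iota r^{-4}+\iota r^{-3}\Delta/(\epsilon r)\big)$, which is the stated bound. ∎

## D Proof of Theorem 5.1

### D.1 The Hidden-Word Problem

Fix integers $d\ge1$, $k\ge2$ and $N$. Let $R=\lceil8\log_2N\rceil$ and $J=2dR$. An instance consists of orthogonal $N\times N$ matrices $U^\sigma_{j,a}$, indexed by a chain $\sigma\in\{+,-\}$, a layer $j\in[J]$ and a letter $a\in[k]$.

Extend a word $\mathbf a\in[k]^d$ periodically by $a_{j+d}=a_j$. For a fixed unit vector $z_0$, define

$$z^\sigma(\mathbf a)=U^\sigma_{J,a_J}\cdots U^\sigma_{1,a_1}z_0.$$

Call the instance *separated* if $\|z^+(\mathbf a)-z^-(\mathbf a)\|\ge1$ for every word. Call it *colliding* if this distance is at most $1/N$ for some word.

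Under $\mathbb P_0$, the matrices are independent and Haar distributed. Let $W(z,z')=e^{-N^3\|z-z'\|}/Z_N$, where $Z_N$ is chosen so that $W$ has mean one when either argument is uniform on the sphere. Let $\mathbb P_1$ have density $k^{-d}\sum_{\mathbf a}W(z^+(\mathbf a),z^-(\mathbf a))$ with respect to $\mathbb P_0$. Then

$$\mathbb P_0(\text{not separated})\le k^de^{-N/8},\qquad\mathbb P_1(\text{not colliding})\le e^{-N^2/2}(1+4N)^N.\tag{5}$$

The first bound is the standard spherical cap estimate with a union bound. For the second, under the mixture component of a word, that word's distance exceeds $1/N$ with probability at most $e^{-N^2}/Z_N$. A cap of radius $1/(2N)$ has measure at least $(1+4N)^{-N}$, so $Z_N\ge e^{-N^2/2}(1+4N)^{-N}$.

**Lemma D.1.** There is an absolute constant $c_*>0$ with the following property. Suppose an adaptive randomized algorithm computes at most $T$ products of the matrices, or their transposes, with vectors, where

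$$1\le T\le c_*\min\{k^d,N\}/d^4.$$

Then the laws of its transcript under $\mathbb P_0$ and $\mathbb P_1$ are within total variation distance $0.05$.

*Proof.* Fix the random seed and work under $\mathbb P_0$.

**Step 1: conditioning.** For each matrix $U$, the transcript determines $U$ on a subspace $\mathcal X$, with image $\mathcal Y$. By subtracting known components and rescaling, we may assume that each query to $U$ is a unit vector orthogonal to the current $\mathcal X$. Likewise, each query to $U^\top$ is a unit vector orthogonal to the current $\mathcal Y$. We may also assume that there are exactly $T$ queries.

By invariance of Haar measure and induction, the matrices are independent given the transcript, and each acts as a uniformly random isometry from $\mathcal X^\perp$ to $\mathcal Y^\perp$. In particular, the $t$-th answer $w_t$ is uniform on the unit sphere of a subspace that is determined by the past and has dimension at least $N/2$.

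**Step 2: the answers are nearly orthonormal.** Let $\beta=10^{-5}/d^2$. Let $\mathcal G$ be the event that the Gram matrix of $w_1,\dots,w_T$ is within $\beta$ of the identity in operator norm.

Fix a unit vector $\alpha\in\mathbb R^T$, and put $S_t=\sum_{u\le t}\alpha_uw_u$. Then $\|S_t\|^2-\sum_{u\le t}\alpha_u^2$ is a martingale with increments $2\alpha_t\langle w_t,S_{t-1}\rangle$. Stop it when its modulus first exceeds $\beta/2$. Before that time $\|S_{t-1}\|^2\le2$, so the conditional moment generating function of an increment at $y$ is at most $\exp(8y^2\alpha_t^2/N)$. The threshold is therefore crossed with probability at most $2e^{-\beta^2N/128}$.

A union bound over a $1/4$-net of the unit sphere of $\mathbb R^T$ gives

$$\mathbb P_0(\mathcal G^c)\le2\cdot9^Te^{-\beta^2N/128}\le0.01.$$

From now on, fix a transcript in $\mathcal G$.

**Step 3: the known parts contract along most words.** The known part of $U$ is the partial isometry $P=U\Pi_{\mathcal X}$. Write $P=F+B$, where

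$$F=\sum_{\text{queries to }U}(\text{answer})(\text{query})^\top,\qquad B=\sum_{\text{queries to }U^\top}(\text{query})(\text{answer})^\top.$$

Both $F$ and $B$ are contractions. Fix a chain and omit $\sigma$. The matrices $FF^\top$ and $B^\top B$ are sums of terms $w_tw_t^\top$. So, on $\mathcal G$,

$$\sum_aF_{j,a}F_{j,a}^\top\preceq(1+\beta)I,\qquad\sum_aB_{j,a}^\top B_{j,a}\preceq(1+\beta)I,\qquad\|B_{j+1,a'}F_{j,a}\|\le\beta.\tag{6}$$

The last bound holds because the product factors through an off-diagonal block of the Gram matrix.

Let $\mathbf a$ be a uniform word, and abbreviate $F_{j,a_j}$ to $F_j$, and likewise $B_j$ and $P_j$. The letters of any $d$ consecutive layers are independent. Summing them out one at a time with (6), and taking the trace in the last layer, gives

$$\mathbb E_{\mathbf a}\|F_{j+d}\cdots F_{j+1}\|_F^2\le(1+\beta)^{d-1}Tk^{-d}\le2Tk^{-d}.\tag{7}$$

By transposition, the same bound holds for $B_{j+d}\cdots B_{j+1}$.

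Divide the chain into $R$ blocks of $2d$ layers. Number the layers of one block $1,\dots,2d$, and put

$$M=P_{2d}\cdots P_1,\qquad\Sigma_l=\sum_{u=0}^lF_l\cdots F_{u+1}\,B_u\cdots B_1.$$

The difference $P_{l+1}\Sigma_l-\Sigma_{l+1}$ consists of $l$ terms, each beginning with $B_{l+1}F_l$. Its norm is at most $l\beta$, so $\|M-\Sigma_{2d}\|\le2d^2\beta$. Each of the $2d+1$ terms of $\Sigma_{2d}$ contains $d$ consecutive factors of the same type. By (7),

$$\mathbb E_{\mathbf a}\|M\|\le3d\sqrt{2Tk^{-d}}+2d^2\beta\le10^{-4}.$$

Call a block *good* if $\|M\|\le1/20$. Each block fails to be good with probability at most $0.002$. By Markov's inequality, for at least $99\%$ of the words, both chains have at least $R/2$ good blocks. Fix such a word.

**Step 4: each chain forgets its starting point.** Given the transcript, the vectors along a chain have the law of

$$z_j=P_jz_{j-1}+\sqrt{1-\|P_jz_{j-1}\|^2}\;u_j,$$

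where the $u_j$ are independent uniform unit vectors orthogonal to the range of $P_j$. Run a second sequence $\tilde z_j$ with the same $u_j$, from an independent uniform $\tilde z_0$. Every $\tilde z_j$ is uniform, because each step has the law of an independent random orthogonal map.

The difference $\delta_j=z_j-\tilde z_j$ satisfies

$$\delta_j=P_j\delta_{j-1}+\zeta_ju_j,\qquad\zeta_j=\|\Pi_{\mathcal X_j^\perp}z_{j-1}\|-\|\Pi_{\mathcal X_j^\perp}\tilde z_{j-1}\|.$$

Since $|\zeta_j|\le\|\Pi_{\mathcal X_j^\perp}\delta_{j-1}\|$, the norms $\|\delta_j\|$ are nonincreasing.

Let $\mathcal E$ be the event that $\|P_j\tilde z_{j-1}\|\le1/2$ for all $j$, and $\|P_ju_{j-1}\|\le1/(10d)$ for all $j\ge2$. The ranks of the $P_j$ sum to at most $T$. Markov's inequality for the squared norms gives

$$\Pr(\mathcal E^c)\le(4+200d^2)T/N\le0.005.$$

On $\mathcal E$, rationalizing the difference of square roots gives

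$$|\zeta_j|\le\frac{\big|\,\|P_jz_{j-1}\|^2-\|P_j\tilde z_{j-1}\|^2\big|}{\sqrt3/2}\le\sqrt3\,\|P_j\delta_{j-1}\|,$$

so $\|\delta_j\|\le2\|P_j\delta_{j-1}\|$. Now consider a good block, again numbered $1,\dots,2d$. Unrolling the recursion gives

$$\|P_{2d}\delta_{2d-1}\|\le\|M\delta_0\|+\sum_{j<2d}|\zeta_j|\,\|P_{j+1}u_j\|\le\Big(\frac1{20}+\frac15\Big)\|\delta_0\|.$$

Each good block therefore halves the distance. On $\mathcal E$, we conclude that $\|\delta_J\|\le2\cdot2^{-R/2}\le2N^{-4}$.

**Step 5: the likelihood ratio.** Perform this coupling independently for the two chains, with events $\mathcal E^+$ and $\mathcal E^-$. Pointwise,

$$W(z_J^+,z_J^-)\ge e^{-4/N}\,W(\tilde z_J^+,\tilde z_J^-)\big(1-\mathbf 1_{(\mathcal E^+)^c}-\mathbf 1_{(\mathcal E^-)^c}\big).$$

The vector $\tilde z_J^-$ is uniform and independent of the $+$ chain. Hence $\mathbb E[W(\tilde z_J^+,\tilde z_J^-)\mathbf 1_{(\mathcal E^+)^c}]=\Pr((\mathcal E^+)^c)$, and the same holds with the signs exchanged. The conditional mean of $W(z_J^+,z_J^-)$ is thus at least $0.99e^{-4/N}\ge0.98$.

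The likelihood ratio of the transcript is the conditional mean of $d\mathbb P_1/d\mathbb P_0$. On $\mathcal G$ it is at least $0.99\cdot0.98>0.97$. The total variation distance equals $\mathbb E_0(1-\text{likelihood ratio})_+$, which is at most $0.01+0.03$. ∎

### D.2 Encoding the Problem in $m$ Quadratic Forms

**Lemma D.2.** Let $m=d+2$, $N\ge200J$ and $\gamma_0=(2\cdot10^4\,dk^2J^2)^{-1}$. In every dimension at least $m+2JkmN$, an instance of the hidden-word problem defines quadratic forms $\bar q_1,\dots,\bar q_m$ with the following properties.

(a) $|\bar q_i(\theta)|\le5m\|\theta\|^2$ for all $i$ and $\theta$.

(b) If the instance is separated, then $\max_i\bar q_i(\theta)\ge\frac{\gamma_0}{4}\|\theta\|^2$ for all $\theta$.

(c) If the instance is colliding, then some unit vector $\theta_*$ satisfies $\max_i\bar q_i(\theta_*)\le-\frac{\gamma_0}{4}$.

(d) The matrices of all the $\bar q_i$ can be applied to a vector using $4Jk$ products with the matrices $U^\sigma_{j,a}$ and their transposes.

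*Proof.* **Construction.** Let $h=1/(k\sqrt d)$, and let $l(j)\in[d]$ be congruent to $j$ modulo $d$. The variable $X$ consists of a scalar $\tau$ and, for each triple $(\sigma,j,a)$, vectors $x_{\sigma ja}$ and $y_{\sigma ja}^1,\dots,y_{\sigma ja}^{d+1}$ in $\mathbb R^N$. Define

$$p_{\sigma0}=\tau z_0,\qquad p_{\sigma j}=\sum_aU^\sigma_{j,a}x_{\sigma ja},\qquad e_{\sigma j}=\sum_ax_{\sigma ja}-p_{\sigma,j-1},\qquad e_*=p_{+J}-p_{-J}.$$

For a unit vector $\omega\in\mathbb R^{d+1}$, let

$$S_\omega(X)=\sum_{\sigma,j,a}\Big(\sum_{l=1}^{d+1}\|\omega_lx_{\sigma ja}-y^l_{\sigma ja}\|^2+\|y^{l(j)}_{\sigma ja}-ah\,x_{\sigma ja}\|^2\Big)+h^2\Big(\sum_{\sigma,j}\|e_{\sigma j}\|^2+\|e_*\|^2\Big).$$

Because $\sum_l\omega_l^2=1$, this expression is affine in $\omega$:

$$S_\omega(X)=A_0(X)-\langle\omega,V(X)\rangle,\qquad V_l(X)=2\sum_{\sigma,j,a}\langle x_{\sigma ja},y^l_{\sigma ja}\rangle.$$

We have $\|V(X)\|\le\|X\|^2$. The squared residuals sum to at most $4k\|X\|^2$, so $0\le A_0(X)\le7\|X\|^2$. Put $A(X)=A_0(X)-\gamma_0\|X\|^2$. Then

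$$A(X)-\|V(X)\|=\min_{\|\omega\|=1}S_\omega(X)-\gamma_0\|X\|^2.\tag{8}$$

For $u=(u_1,u')\in\mathbb R\times\mathbb R^d$, let $\pi(u)=(u_1^2-\|u'\|^2,\ 2u_1u')$. This map is onto $\mathbb R^{d+1}$, and $\|\pi(u)\|=\|u\|^2$. Let $\nu_1,\dots,\nu_m\in\mathbb R^{d+1}$ be the vertices of a centered regular simplex with inradius $2$. Then $\|\nu_i\|\le2m$, and $\max_i\langle\nu_i,v\rangle\ge2\|v\|$ for every $v$.

Write $\theta=(X,u,\theta')$, where $\theta'$ collects any remaining coordinates, and set

$$\bar q_i(\theta)=A(X)-\|u\|^2+\langle\nu_i,\,V(X)-\pi(u)\rangle+\|\theta'\|^2.$$

Property (a) follows from $7+2m\le5m$. The unknown matrices enter only through the linear map from $X$ to the residuals. Applying this map and then its adjoint uses each of the $2Jk$ matrices once in each direction. This proves (d).

**Colliding instances.** Let $\mathbf a$ be a colliding word. Choose a unit vector $\omega$ with $\omega_l=a_lh$ for $l\le d$, which is possible because $dk^2h^2=1$. Set $\tau=1$. Let $x_{\sigma ja_j}$ be the vector entering layer $j$ of chain $\sigma$, and set the other $x$-blocks to zero. Finally, set $y^l_{\sigma ja}=\omega_lx_{\sigma ja}$.

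Only $e_*$ contributes to $S_\omega$, so $S_\omega(X)\le h^2/N^2\le\gamma_0\|X\|^2/2$. Take $\theta'=0$, and choose $u$ with $\pi(u)=V(X)$. Then $\|u\|\le\|X\|$. By (8), for every $i$,

$$\bar q_i(\theta)=A(X)-\|V(X)\|\le-\gamma_0\|X\|^2/2\le-\gamma_0\|\theta\|^2/4.$$

This proves (c).

**Separated instances.** Fix a unit vector $\omega$ and any $X$, and put $s=\sqrt{S_\omega(X)}/h$. For $l\le d$, let $a_l\in[k]$ minimize $|\omega_l-a_lh|$. Then $|\omega_l-ah|\ge h|a-a_l|/2$ for all $a$. The term $(\sigma,j,a)$ of $S_\omega$ is at least $\frac12(\omega_{l(j)}-ah)^2\|x_{\sigma ja}\|^2$. Hence

$$\sum_{\sigma,j,a}(a-a_j)^2\|x_{\sigma ja}\|^2\le8s^2.\tag{9}$$

Let $\mu_{\sigma j}=\sum_{a\ne a_j}\|x_{\sigma ja}\|$. By Cauchy–Schwarz and $\sum_{u\ne0}u^{-2}=\pi^2/3$, (9) gives $\sum_{\sigma,j}\mu_{\sigma j}^2\le27s^2$. The squared residuals sum to at most $s^2$. A second use of Cauchy–Schwarz gives

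$$E:=\|e_*\|+\sum_{\sigma,j}\big(\|e_{\sigma j}\|+2\mu_{\sigma j}\big)\le18\sqrt J\,s.$$

By the definitions,

$$\|x_{\sigma ja_j}-p_{\sigma,j-1}\|\le\|e_{\sigma j}\|+\mu_{\sigma j},\qquad\|p_{\sigma j}-U^\sigma_{j,a_j}x_{\sigma ja_j}\|\le\mu_{\sigma j}.$$

The matrices are isometries, so these errors add along the chains. We obtain $|\tau|\,\|z^+(\mathbf a)-z^-(\mathbf a)\|\le E$ and $\|x_{\sigma ja_j}\|\le|\tau|+E$. Separation gives $|\tau|\le E$.

By (9), the $x$-blocks have total squared norm $\|x\|^2\le8JE^2+8s^2$. The $y$-blocks have total squared norm at most $2\|x\|^2+2s^2$. Altogether,

$$\|X\|^2\le25JE^2+26s^2\le10^4J^2s^2.$$

This says that $S_\omega(X)\ge2\gamma_0\|X\|^2$. By (8), $A(X)-\|V(X)\|\ge\gamma_0\|X\|^2$.

Now let $\zeta=\|V(X)-\pi(u)\|$, so that $\|u\|^2\le\|V(X)\|+\zeta\le\|X\|^2+\zeta$. Then

$$\max_i\bar q_i(\theta)\ \ge\ A(X)-\|u\|^2+2\zeta+\|\theta'\|^2\ \ge\ \gamma_0\|X\|^2+\zeta+\|\theta'\|^2\ \ge\ \frac{\gamma_0}2\|\theta\|^2.$$

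This proves (b). ∎

### D.3 Completing the Proof

**Parameters.** Suppose that $Q$ violates the claimed bound. Let $d=m-2$ and $N=\lfloor n/(C_0m^2k\log n)\rfloor$. Since $J\le Cm\log n$, a large absolute constant $C_0$ ensures that $m+2JkmN\le n$.

Since $Q+1\ge1$, the violation implies $N\ge km^5\log n/(2cC_0)$. For small $c$, it follows that $N\ge200J$ and that both probabilities in (5) are at most $0.01$. It also follows that

$$T:=8Jk(Q+1)\le c_*\min\{k^d,N\}/d^4.$$

**The objectives.** Fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Fix a smooth nondecreasing function $\psi$ with $\psi=0$ on $[0,1]$ and $\psi'=c_1>0$ on $[3/2,\infty)$. Scale $\psi$ so that the first three derivatives of $\theta\mapsto\psi(\|\theta\|)$ have norm at most $1/2$. Put $\theta_0=0$ and

$$\tilde q_i=\frac{c_0}{5m}\,\bar q_i,\qquad\phi^i(\theta)=\chi(\|\theta\|)\,\tilde q_i(\theta)+\psi(\|\theta\|).$$

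For a small absolute constant $c_0\le1/9$, the first three derivatives of $\chi(\|\theta\|)\tilde q_i(\theta)$ have norm at most $c_1/2$. So Assumption 3.1 holds with $G=L=\rho=1$, and $\Delta\le1$. Moreover, every $\phi^i$ has radial derivative at least $c_1/2$ where $\|\theta\|\ge3/2$.

Let $\gamma=16\epsilon/r$. For small $c$, the definition of $k$ gives $c_0\gamma_0/(20m)\ge\gamma$, and $k\ge2$ gives $\epsilon<c_1/8$. By Lemma D.2:

- on a separated instance, $\max_i\tilde q_i(\theta)\ge\gamma\|\theta\|^2$ for all $\theta$;
- on a colliding instance, the point $y=\frac r2\theta_*$ satisfies $\phi^i(y)\le-4\epsilon r$ for all $i$.

**The test.** Run the algorithm, obtain $\hat\theta$, and report a collision exactly when $\max_i\tilde q_i(\hat\theta)<\gamma\|\hat\theta\|^2$. A query $(\theta,v)$ can be answered by applying the matrices of the forms to $\theta$ and to $v$. By Lemma D.2(d), the whole test uses at most $T$ products. It never reports a collision on a separated instance.

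We claim that on a colliding instance, every correct output makes the test report a collision. Suppose instead that $\hat\theta$ is correct and $\max_i\tilde q_i(\hat\theta)\ge\gamma\|\hat\theta\|^2$.

If $\|\hat\theta\|>2$, a radial step of length $r/2$ decreases every objective by at least $c_1r/4>2\epsilon r$. This contradicts correctness in both problems. So $\|\hat\theta\|\le2$, and $\phi^i(\hat\theta)\ge\tilde q_i(\hat\theta)$.

*Problem A.* Since $\phi^i(\hat\theta)\le\epsilon^2$ for all $i$, we have $\|\hat\theta\|^2\le\epsilon^2/\gamma=\epsilon r/16\le r^2/16$. Thus $\|y-\hat\theta\|\le r$ and $\phi^i(\hat\theta)\ge-\epsilon r$. Moving to $y$ decreases every objective by at least $3\epsilon r$, a contradiction.

*Problem B.* If $\|\hat\theta\|\le r/2$, then $\Psi(\hat\theta)\ge0$, and moving to $y$ decreases $\Psi$ by at least $4\epsilon r$. Otherwise, a radial step of length $r/2$ decreases $\Psi$ by at least

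$$\frac{r}{2\|\hat\theta\|}\cdot\gamma\|\hat\theta\|^2\ge\frac{\gamma r^2}{4}=4\epsilon r.$$

Both cases contradict correctness, since $\epsilon r+\epsilon^2\le2\epsilon r$.

The test therefore reports a collision with probability at most $0.01$ under $\mathbb P_0$, and at least $0.99\cdot\frac23$ under $\mathbb P_1$. This contradicts Lemma D.1. ∎
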